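\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\wt}[1]{\Vert #1\Vert_0}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{A Learnable Non-Binary Associative Memory\\ that Approaches the Singleton Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study neural associative memories whose patterns are vectors in $\{0,\dots,Q-1\}^n$ lying in a real subspace of dimension $k=\lfloor rn\rfloor$. Salavati, Kumar and Shokrollahi showed that such a subspace can hold exponentially many patterns, and they guaranteed the correction of two errors when the neural graph is an expander. The best later guarantee for subspace patterns that includes the learning phase, due to Mazumdar and Rawat, is $\Omega(n/\log^2 n)$ adversarial errors.

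A subspace of dimension $k$ holds at most $Q^k$ patterns, and no memory holding $Q^{rn}$ patterns corrects more than $(1-r)n/2$ errors. We approach both limits at once. For every $r$ and $\varepsilon$ there is a constant $K$ such that, for $Q\ge K$, a suitable subspace holds at least $(Q/K)^k$ patterns, each of which is recalled from any $(1-r-\varepsilon)n/2$ errors of any magnitude. Recall takes $O(\log n)$ steps on a network of $O(n)$ neurons of bounded degree. The constraints that determine the network are learned exactly, in one pass over any $k$ independent patterns. The main tool is a sparse integer matrix that splits into blocks in a different way modulo each of several primes.
\end{abstract}

\section{Introduction}\label{sec:intro}
An associative memory learns a set of patterns and later restores any one of them from a corrupted copy. Its quality is measured by the number $C$ of patterns and by the amount of corruption it removes. The same two quantities describe an error correcting code. A neural memory faces two further demands: it must find its constraints from examples, and it must decode using simple local units.

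The Hopfield network \cite{hopfield} stores only $O(n)$ random patterns on $n$ neurons. Salavati, Kumar and Shokrollahi \cite{SKS} obtained far more by letting neurons take $Q$ integer values and requiring the patterns to lie in a subspace. Their capacity theorem gives, for $0<r<1$, a set of $C=a^{rn}$ patterns of rank $rn$ with $a>1$. This matches the growth rate of a code, but the error correction does not. Their worst-case guarantee is two errors. It assumes an expanding neural graph, which their learning rule is not shown to find.

Coding theory says what one can hope for. By the Singleton bound, a memory that holds $Q^{Rn}$ patterns and corrects $\rho n$ adversarial errors satisfies
\begin{equation}\label{eq:singleton}
R+2\rho\le 1 .
\end{equation}
To our knowledge, no subspace memory with a proven learning phase has been shown to reach any point with $R>0$ and $\rho>0$. Mazumdar and Rawat \cite{MR17} name this as the goal of the area and come within a factor $\log^2 n$ of it in the number of errors.

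In this paper we reach every point with $R+2\rho<1$, over an alphabet whose size does not depend on $n$. More precisely, Theorem~\ref{thm:main} gives a pattern set of rank $k=\lfloor rn\rfloor$ with
\[
(Q/K)^k\le C\le Q^k ,
\]
where $K$ depends only on $r$ and on a slack $\varepsilon>0$. Its sparse constraints are learned with $O(n^3\log n)$ arithmetic operations. A network of $O(n)$ neurons and $O(n)$ synapses then corrects any $n_{\rm err}$ errors and $n_{\rm era}$ erasures with $2n_{\rm err}+n_{\rm era}\le(1-r-\varepsilon)n$. Like the capacity theorem of \cite{SKS}, this is an existence theorem for the pattern set. The learning algorithm is told only $n$, $r$ and $\varepsilon$.

Section~\ref{sec:model} fixes the model and reviews earlier work. Section~\ref{sec:learning} treats learning. The recall algorithm is described in Section~\ref{sec:recall} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:capacity} proves the main theorem and its optimality, and Section~\ref{sec:conclusion} lists open questions. The constraint matrix is constructed in the Appendices.

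\section{Problem Formulation and the Neural Model}\label{sec:model}
\subsection{The Model}
We use the neurons of \cite{SKS}. A neuron has a state in $\mc{Q}=\{0,\dots,Q-1\}$, which it updates by applying an activation function to a weighted sum of its neighbors' states. We need only threshold functions, together with plain summation at the output neurons. Updates are synchronous, and the size of a network counts all its neurons, including hidden ones.

We write $\wt{w}$ for the number of non-zero entries of $w$, $\ev_i$ for a unit vector, and $\one$ for the all-ones vector. A matrix is viewed as a bipartite graph between its rows and columns, with an edge for each non-zero entry. The neighborhood of a set $S$ of rows or of columns is $\mc{N}(S)$.

\subsection{The Problem}
The pattern set is $\mc{X}=V\cap\mc{Q}^n$, where $V\subseteq\mb{R}^n$ is a subspace of dimension $k$. We put $C=|\mc{X}|$ and $m=n-k$.

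\subsubsection{The learning phase}
Patterns from $\mc{X}$ are presented one at a time, and together they span $V$. The task is to find a sparse $m\times n$ matrix $W$ with $\ker W=V$ that supports recall.

\subsubsection{The recall phase}
An adversary picks $x^\mu\in\mc{X}$, replaces $n_{\rm err}$ entries by arbitrary values in $\mc{Q}$, and marks $n_{\rm era}$ other entries as erased. The network must return $x^\mu$ exactly, whether or not $x^\mu$ appeared during learning. The clipped additive noise of \cite{SKS} is the case $n_{\rm era}=0$.

\subsection{Related Works}
The subspace model goes back to Kumar, Salavati and Shokrollahi \cite{KSS}, and \cite{SKS} added a learning rule. Karbasi, Salavati and Shokrollahi \cite{conv} used overlapping clusters to correct a linear number of \emph{random} errors. Their analysis assumes a random neural graph, and the learned graph is not proved to behave like one.

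Mazumdar and Rawat gave guarantees that cover both phases, first through sparse recovery \cite{MR15} and then through dictionary learning \cite{MR17}. The latter is the closest work to ours. For the kernel of a random sparse matrix with $m=\Theta(n/\log n)$ rows, it learns the matrix in polynomial time and corrects $\Omega(n/\log^2n)$ adversarial errors. For $m=cn$ with $c<1/200$ it corrects as many, with quasi-polynomial learning time.

Outside the subspace model, Chaudhuri and Fiete \cite{CF} built binary networks with exponentially many stable states that correct a constant fraction of errors. Their graph is wired in advance, and the fraction is a small constant set by its expansion. Dense associative memories \cite{dense} hold exponentially many random patterns, but their description grows with the number of patterns.

Among codes, those of Guruswami and Indyk \cite{GI} and of Roth and Skachek \cite{RS} approach (\ref{eq:singleton}) with linear-time decoding, building on Alon, Edmonds and Luby \cite{AEL}. We borrow their plan of combining short optimal codes with an expander code of high rate. In those codes, however, a symbol is a bundle of finite-field elements, and the constraints act on the separate elements. A real linear constraint sees only the whole state of a neuron, so these constructions do not give subspace memories.

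We also use several known tools. Voting on an expander is due to Sipser and Spielman \cite{SS}, with non-binary versions in \cite{XH,JXHC}. Recovering an integer vector one base-$p$ digit at a time is the lifting method of Dixon \cite{dixon}. Decoding modulo a prime was applied to sparse integer recovery by Ryutin \cite{ryutin}, for the dense matrices of \cite{KS}. Our learning rule is the novelty filter of Kohonen and Oja \cite{KO}. We run it on random subsets of coordinates, in the spirit of Prange's information sets \cite{prange}.

\subsection{Solution Overview}
Suppose we split the neurons at random into blocks of constant length and protect each block by an optimal code. For a \emph{fixed} error set of nearly the size allowed by (\ref{eq:singleton}), almost all blocks decode correctly, and a few expander constraints remove the remaining errors. An adversary who knows the blocks defeats this by concentrating the errors. With a large constant number $d$ of partitions, every error set is handled by most of them. Giving each partition its own constraints, though, would multiply the redundancy by $d$.

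Our main idea is to let the \emph{same} constraints serve all $d$ partitions. By the Chinese remainder theorem, one sparse integer matrix can equal the block code of the $t$-th partition modulo a prime $p_t$, for every $t$. A single prime suffices to recover a whole integer pattern, because its digits can be decoded in turn and all of them have their errors inside the same set. We run one module for each prime and take a majority.

Two more properties are built into the matrix for the sake of learning. Its rows are the only sparse vectors orthogonal to $V$, up to scaling. Also, $V$ is spanned by integer vectors with bounded non-negative entries, so that the patterns determine it.

\section{Learning Phase}\label{sec:learning}
This section applies to real matrices and uses no arithmetic structure.

\begin{definition}
Let $\kappa>0$. An $m\times n$ matrix $W$ is \emph{$(\Delta,\Lambda,\kappa)$-separated} if its rows have at most $\Delta$ non-zero entries, its columns have at most $\Lambda$, and for every $c\in\mb{R}^m$,
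\begin{equation}\label{eq:sep}
\wt{c^TW}\ge\kappa\wt{c},\qquad\text{and}\qquad \wt{c^TW}>\Delta\ \text{ if }\wt{c}\ge2 .
\end{equation}
\end{definition}
In particular, the rows $W_1,\dots,W_m$ of a separated matrix are independent.

\subsection{Overview of the algorithm}
In \cite{SKS}, sparsity is encouraged by a penalty term. We instead restrict each group of constraint neurons to a random receptive field $S$. The weight vectors of the group are the rows of a matrix $\Pi$, and each pattern triggers one anti-Hebbian update of $\Pi$.

\begin{algorithm}[h]
\caption{Learning with Random Receptive Fields}\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE A sequence of patterns, and parameters $\Delta,\beta,M$
\FOR{each of $M$ independent groups, in parallel}
\STATE Put each coordinate into $S$ independently with probability $\beta$.
\STATE Let $\Pi$ be the diagonal matrix with ones on $S$ and zeros elsewhere.
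\STATE For each pattern $x$ in turn, compute $y=\Pi x$. If $y\ne0$, set $\Pi\gets\Pi-yy^T/\Vert y\Vert_2^2$.
\ENDFOR
\STATE Output the non-zero rows of the matrices $\Pi$ that have at most $\Delta$ non-zero entries, discarding proportional copies.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
\begin{lemma}\label{lem:filter}
Suppose the patterns presented span $\ker W$. Then the final $\Pi$ is the orthogonal projector onto the space $U_S$ of all vectors in the row space of $W$ that are supported on $S$.
\end{lemma}
\begin{proof}
Suppose $\Pi$ projects onto a space $U$, and let $y=\Pi x$. For $w\in U$ we have $w\cdot x=w\cdot y$. So $U\cap x^\perp$ is the orthogonal complement of $y$ in $U$, and the update produces its projector. The claim follows by induction.
\end{proof}

\begin{theorem}\label{thm:learn}
For all $\Delta,\Lambda,\kappa$ there is a $\beta>0$ with the following property. Let $W$ be $(\Delta,\Lambda,\kappa)$-separated, let the patterns presented span $\ker W$, and let $M=\lceil4\beta^{-\Delta}\ln n\rceil$. Then, with probability at least $1-1/n$, Algorithm~\ref{alg:learn} outputs exactly the rows of $W$, up to order and scaling. It uses $O(n^2\log n)$ arithmetic operations per pattern.
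\end{theorem}
\begin{proof}
The operation count is clear. By Lemma~\ref{lem:filter} and (\ref{eq:sep}), every output is a multiple of a row. We show that a given group finds a given row $i$ with probability at least $\beta^\Delta/2$. Row $i$ is then missed by all groups with probability at most $n^{-2}$, and a union bound finishes the proof.

Put $\kappa'=\kappa/(\Delta+1)$, and choose $\beta$ so that $(\Delta\Lambda+1)^22^\Delta\beta^{\kappa'}\le1/3$. Condition on $\mc{N}(i)\subseteq S$, an event of probability at least $\beta^\Delta$. Call two rows adjacent if their supports meet. Call a non-empty set $T$ of rows an \emph{obstruction} if $T\cup\{i\}$ is connected and $S$ contains at least $\kappa'|T|$ elements of $\mc{N}(T)\setminus\mc{N}(i)$.

If $|T|=\tau$ and $T\cup\{i\}$ is connected, then $T\cup\{i\}$ is the vertex set of a walk from $i$ of length at most $2\tau$. So there are at most $(\Delta\Lambda+1)^{2\tau}$ such sets $T$. Each is an obstruction with probability at most $2^{\Delta\tau}\beta^{\kappa'\tau}$. An obstruction therefore exists with probability at most $\sum_{\tau\ge1}3^{-\tau}=1/2$. Assume there is none.

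Let $c^TW\in U_S$. For each connected component $T$ of the support of $c$, put $w_T=\sum_{l\in T}c_lW_l$. These vectors have disjoint supports, so each is supported on $S$. Suppose that $T\neq\{i\}$ and that $w_T$ does not vanish on $\mc{N}(i)$. Then $T\cup\{i\}$ is connected. Moreover, $w_T$ has a non-zero entry outside $\mc{N}(i)$. For $|T|\ge2$ this holds because $\wt{w_T}>\Delta$, and for $T=\{l\}$ because $\wt{W_i+W_l}>\Delta$. The number of its non-zero entries outside $\mc{N}(i)$ is thus at least
\[
\max\{1,\ \kappa|T|-\Delta\}\ge\kappa'|T| .
\]
This makes $T$ an obstruction, a contradiction.

Hence $U_S$ is the orthogonal sum of $\mb{R}W_i$ and a space of vectors that vanish on $\mc{N}(i)$. For $j\in\mc{N}(i)$, row $j$ of $\Pi$ equals $W_{ij}W_i/\Vert W_i\Vert_2^2$, so row $i$ is found.
\end{proof}

For integer patterns the computation can be done exactly in polynomial time, since the entries of each projector are ratios of integer determinants of polynomial bit length.

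\section{Recall Phase}\label{sec:recall}
We first describe the structure that recall needs. Fix $0<r<1$ and $0<\varepsilon<1-r$. Further parameters are a number $0<\gamma<1$, positive integers $b_1,b_2,d$, and distinct primes $p_1,\dots,p_d$ larger than $b=b_1+b_2$. All will depend only on $r$ and $\varepsilon$. Put $N=\lfloor n/b\rfloor$.

\begin{definition}\label{def:adm}
Let $W$ be an integer matrix with $n$ columns. Let $J$ be the set of columns with exactly one non-zero entry, and let $I$ be the set of other columns. We call $W$ \emph{admissible} if the following hold.
\begin{enumerate}
\item[R1.] The entries of each row have greatest common divisor $1$. The non-zero entries of the columns in $J$ are $\pm1$ and lie in distinct rows, called \emph{inner} rows. The other rows are \emph{outer}, and $B$ denotes their restriction to $I$.
\item[R2.] For each $t$, every column of $B\bmod p_t$ has between $99$ and $101$ non-zero entries, and in this matrix $|\mc{N}(S)|\ge95|S|$ for all $S\subseteq I$ with $|S|\le2\gamma n$.
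\item[R3.] For each $t$ there are $N$ disjoint \emph{$t$-blocks} that cover $I$, each with $b_1$ columns from $I$ and $b_2$ from $J$. The rows of a block are the inner rows of its columns in $J$. Modulo $p_t$ they vanish outside the block, and any $b_2$ columns of the $b_2\times b$ matrix that they form on it are independent. Inner rows in no $t$-block vanish on $I$ modulo $p_t$.
\item[R4.] Let $\omega\in\{0,1,2\}^n$ satisfy $\sum_j\omega_j\le(1-r-\varepsilon)n$. Call a block \emph{overloaded} if the sum of $\omega$ over it exceeds $b_2$. Then for more than $d/2$ values of $t$, at most $\gamma N$ of the $t$-blocks are overloaded.
\end{enumerate}
\end{definition}

The blocks can be read off from $W$. By the independence in R3, a row of a $t$-block is non-zero modulo $p_t$ on all $b_1$ columns of the block in $I$. So one groups the inner rows by their supports on $I$ modulo $p_t$. Admissibility is preserved when rows are negated and when rows or columns are permuted.

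\subsection{The Recall Algorithm}
In Algorithm~\ref{alg:recall}, module $t$ recovers the base-$p_t$ digits of the pattern, starting with the lowest. Each constraint $i$ keeps a carry $\sigma_i$ from one digit to the next.

\begin{algorithm}[h]
\caption{Recall Algorithm: Digit-by-Digit Voting}\label{alg:recall}
\begin{algorithmic}[1]
\REQUIRE An admissible matrix $W$ and a query $x$
\FOR{$t=1,\dots,d$, in parallel}
\STATE Set $p=p_t$ and $\sigma=0\in\mb{Z}^m$. The vector $u$ below has entries in $\{0,\dots,p-1\}$.
\FOR{$\ell=0,\dots,\lceil\log_2Q\rceil-1$}
\STATE \textit{Block step:} On each $t$-block, choose $u$ so that $(Wu)_i\equiv\sigma_i\pmod p$ for the rows $i$ of the block. Among such choices, take one that agrees with the $\ell$-th base-$p$ digits of $x$ in the most unerased positions.
\FOR{$\lceil\log_2n\rceil+1$ rounds}
\STATE \textit{Forward iteration:} Each outer row $i$ computes $h_i=((Wu)_i-\sigma_i)\bmod p$.
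\STATE \textit{Backward iteration:} Each $j\in I$ receives the vote $h_i/B_{ij}\in\mb{F}_p$ from each outer row $i$ with $B_{ij}\not\equiv0$. If more than half of its votes have the same value $v$, it sets $u_j\gets(u_j-v)\bmod p$.
\ENDFOR
\STATE \textit{Completion:} For each $j\in J$, reset $u_j$ so that its inner row $i$ satisfies $(Wu)_i\equiv\sigma_i\pmod p$.
\STATE \textit{Carry:} Store $u^{(\ell)}=u$ and set $\sigma\gets\lfloor(\sigma-Wu)/p\rfloor$.
\ENDFOR
\STATE Set $x^{(t)}=\sum_\ell p^\ell u^{(\ell)}$.
\ENDFOR
\STATE For each $j$, output the value in $\mc{Q}$ taken by more than half of $x^{(1)}_j,\dots,x^{(d)}_j$, or $0$ if there is none.
\end{algorithmic}
\end{algorithm}

\subsection{Neural Implementation}
\begin{lemma}\label{lem:neural}
Fix $Q$ and the parameters above. If the rows and columns of $W$ have $\ell_1$-norm at most a constant integer $K_0$, then Algorithm~\ref{alg:recall} runs in $O(\log n)$ steps on a network of $O(n)$ neurons with bounded degrees and bounded integer weights. The network can be written down from $W$ in polynomial time.
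\end{lemma}
\begin{proof}
If $|\sigma_i|\le K_0$, then $|\sigma_i-(Wu)_i|\le pK_0$. So the carries stay in $[-K_0,K_0]$, even in a module that fails. The algorithm therefore has $O(n)$ registers, each with a bounded number of bits. It executes a fixed sequence of $O(\log n)$ parallel instructions, of a bounded number of types. Each register reads, and is read by, a bounded number of others.

Give each bit a neuron. The query is converted to bits by the thresholds $x_j\ge1,\dots,x_j\ge Q-1$ and an erasure flag. The next value of a bit is a Boolean function of boundedly many bits and of the instruction type. Written as an OR of ANDs, this function takes two layers and a bounded number of threshold neurons. Each output neuron adds up the bits of its value with weights $1,2,4,\dots$.

It remains to announce the instruction type. For each type we use a shift register of length $O(\log n)$, initialized with the times at which that type occurs. It feeds a binary tree of $O(n)$ relay neurons whose leaves all have the same depth. Registers keep their values while no type is announced.
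\end{proof}

\section{Performance Analysis}\label{sec:analysis}
We begin with the voting rounds, using the argument of \cite{SS}.

\begin{lemma}\label{lem:vote}
Let $p=p_t$, and suppose $\xi\in\mb{F}_p^I$ satisfies $(B\xi)_i\equiv\sigma_i$ for all outer rows $i$. If $u$ differs from $\xi$ in at most $\gamma n$ positions of $I$, then one forward and backward iteration reduces the number of such positions by at least half.
\end{lemma}
\begin{proof}
We work in the graph of $B\bmod p$. Let $\mc{E}\subseteq I$ be the set of wrong positions, and note that $h=B(u-\xi)$. If $\mc{E}$ is empty, nothing changes, so assume it is not.

A row whose only neighbor in $\mc{E}$ is $j$ sends $j$ the correct vote $u_j-\xi_j$. At most $101|\mc{E}|$ edges leave $\mc{E}$, and they reach at least $95|\mc{E}|$ rows. So at most $12|\mc{E}|$ of these edges end in rows with two or more neighbors in $\mc{E}$. A position that stays wrong has at least $50$ such edges. Hence at most $0.24|\mc{E}|$ positions stay wrong.

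Let $F$ be the set of correct positions that become wrong. Each has more than half of its neighbors in $\mc{N}(\mc{E})$, and so at most $50$ outside it. For $F'\subseteq F$ with $|F'|\le|\mc{E}|$, R2 gives
\[
95(|\mc{E}|+|F'|)\le|\mc{N}(\mc{E}\cup F')|\le101|\mc{E}|+50|F'| .
\]
Thus $|F'|\le\frac{2}{15}|\mc{E}|$. This rules out $|F|\ge|\mc{E}|$, and then it applies to $F'=F$. Finally, $0.24+\frac2{15}<\frac12$.
\end{proof}

\begin{theorem}\label{thm:recall}
Let $W$ be admissible and let $x^\mu\in\mc{Q}^n$ satisfy $Wx^\mu=0$. Algorithm~\ref{alg:recall} returns $x^\mu$ from every query with $2n_{\rm err}+n_{\rm era}\le(1-r-\varepsilon)n$.
\end{theorem}
\begin{proof}
Let $\omega_j$ be $2$ at an error, $1$ at an erasure and $0$ elsewhere. By R4, it suffices to show that $x^{(t)}=x^\mu$ whenever at most $\gamma N$ of the $t$-blocks are overloaded. Fix such a $t$ and let $p=p_t$.

Let $\xi^{(\ell)}$ be the vector of $\ell$-th digits of $x^\mu$, and put $\sigma^{(\ell)}=W\lfloor x^\mu/p^\ell\rfloor$. Then $\sigma^{(0)}=0$ and
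\begin{equation}\label{eq:carry}
\sigma^{(\ell)}=W\xi^{(\ell)}+p\,\sigma^{(\ell+1)} .
\end{equation}
Assume that stage $\ell$ starts with $\sigma=\sigma^{(\ell)}$. By (\ref{eq:carry}), $W\xi^{(\ell)}\equiv\sigma\pmod p$.

On each block, the words allowed in the block step include $\xi^{(\ell)}$, and by R3 any two of them differ in at least $b_2+1$ positions. An unerased digit of the query can be wrong only where $\omega_j=2$. So on a block that is not overloaded, $\xi^{(\ell)}$ is the unique best choice. After the block step, at most $b_1\gamma N\le\gamma n$ positions of $I$ are wrong.

By Lemma~\ref{lem:vote}, the voting rounds correct all of $I$. The completion step then corrects $J$, because each inner row has exactly one non-zero entry in $J$, equal to $\pm1$. Hence $u^{(\ell)}=\xi^{(\ell)}$, and by (\ref{eq:carry}) the new carry is $\sigma^{(\ell+1)}$. Induction on $\ell$ gives $x^{(t)}=x^\mu$.
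\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:vote} works over any field. So if a real matrix is separated and its graph has the degrees and expansion in R2, then Algorithm~\ref{alg:learn} learns it, and voting alone corrects $\gamma n$ adversarial errors in its kernel. The blocks and primes raise the small constant $\gamma$ to $(1-r-\varepsilon)/2$.
\end{remark}

\section{Pattern Retrieval Capacity}\label{sec:capacity}
We now need one matrix that is both separated and admissible, and whose kernel contains many patterns.

\begin{lemma}\label{lem:exist}
Let $0<r<1$ and $0<\varepsilon<1-r$. For all large $n$ and $k=\lfloor rn\rfloor$, there is an $(n-k)\times n$ integer matrix
\[
W=\begin{pmatrix}B&0\\A&-\Id\end{pmatrix}
\]
that is separated and admissible and has the following properties.
\begin{enumerate}
\item Every row and column of $W$ has $\ell_1$-norm at most $K_0$.
\item $A$ is non-negative, $B\one=0$, and $B$ has $m_0\le k$ rows and $k+m_0$ columns.
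\item $BU=\Id$ for an integer matrix $U$ with entries of magnitude at most $K_0$.
\end{enumerate}
The integer $K_0$ and all parameters of separation and admissibility depend only on $r$ and $\varepsilon$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:assembly}, which builds on Appendices~\ref{app:expander}--\ref{app:blocks}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<r<1$ and $0<\varepsilon<1-r$. There is a constant $K$ such that, for all large $n$, some subspace $V\subseteq\mb{R}^n$ of dimension $k=\lfloor rn\rfloor$ has the following properties for every fixed $Q\ge K$.
\begin{enumerate}
\item \emph{Capacity.} The set $\mc{X}=V\cap\mc{Q}^n$ has rank $k$, and $(Q/K)^k\le C\le Q^k$.
\item \emph{Learning.} Given any sequence of patterns of rank $k$, Algorithm~\ref{alg:learn}, with parameters depending only on $n,r,\varepsilon$, yields an admissible matrix with kernel $V$ with probability at least $1-1/n$. It uses $O(n^2\log n)$ arithmetic operations per pattern.
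\item \emph{Recall.} This matrix determines a network of $O(n)$ neurons with bounded degrees and weights. In $O(\log n)$ steps, the network restores every pattern of $\mc{X}$ from every query with
\[
2n_{\rm err}+n_{\rm era}\le(1-r-\varepsilon)n .
\]
\end{enumerate}
The implied constants depend only on $r$, $\varepsilon$ and $Q$.
\end{theorem}
\begin{proof}
Take $W$ from Lemma~\ref{lem:exist}, put $K=5K_0^3$, and let
\[
V=\ker W=\{(v,Av):Bv=0\}.
\]
The rows of $W$ are independent, so $\dim V=k$. If an integer vector $v\in\ker B$ has entries in $[0,(Q-1)/K_0]$, then $(v,Av)\in\mc{X}$.

We first determine the rank. The columns of $\Id-UB$ span $\ker B$, and their entries have magnitude at most $1+K_0^2$. Adding $(1+K_0^2)\one$ to each gives vectors in $\ker B$ with entries in $[0,4K_0^2]$. Together with $\one$ they span $\ker B$, and all of them give patterns. So $\mc{X}$ has rank $k$.

To count patterns we use the pigeonhole argument of Siegel's lemma. Put $q=\lfloor(Q-1)/(2K_0)\rfloor$, so that $q+1\ge Q/(2K_0)$. As $v$ ranges over $\{0,\dots,q\}^{k+m_0}$, each entry of $Bv$ takes at most $K_0(q+1)$ values. So the number of vectors sharing some one value of $Bv$ is at least
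\[
\frac{(q+1)^{k+m_0}}{(K_0(q+1))^{m_0}}\ge\Big(\frac{Q}{2K_0^2}\Big)^k\ge (Q/K)^k .
\]
Fix one of them, $v_0$. For each such $v$, the vector $v-v_0+q\one$ lies in $\ker B$ and has entries in $[0,2q]$, so it gives a pattern. For the upper bound, some $k$ coordinates determine a vector of $V$, whence $C\le Q^k$.

By Theorem~\ref{thm:learn}, learning returns rational multiples of the rows of $W$. Scaling each to coprime integers gives the rows of $W$ up to sign and order, by R1. The resulting matrix is admissible. Part 3 follows from Theorem~\ref{thm:recall} and Lemma~\ref{lem:neural}.
\end{proof}

\begin{corollary}
Let $R,\rho>0$. If $R+2\rho<1$, then for every large enough constant $Q$ and all large $n$, a memory as in Theorem~\ref{thm:main} holds at least $Q^{Rn}$ patterns and corrects any $\rho n$ errors. If $R+2\rho>1$, then for large $n$ no memory of any kind does so, for any $Q\ge2$.
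\end{corollary}
\begin{proof}
For the first claim, choose $r>R$ and $\varepsilon>0$ with $r+\varepsilon<1-2\rho$, and take $Q$ with $(Q/K)^r>Q^R$. For the second, two patterns that can both be restored from $\lfloor\rho n\rfloor$ errors differ in more than $2\lfloor\rho n\rfloor$ positions. So the patterns stay distinct when that many positions are deleted, and $C\le Q^{n-2\lfloor\rho n\rfloor}$.
\end{proof}

\begin{remark}
A large alphabet is necessary. For fixed $Q$, the Plotkin bound keeps every pattern set away from the line $R+2\rho=1$ when $R,\rho>0$.
\end{remark}

\section{Conclusions and Future Works}\label{sec:conclusion}
For large alphabets, the best trade-off between the number of patterns and the number of adversarial errors is the same for learnable subspace memories as for unrestricted codes. Sparse real constraints and recall by a network of linear size cost nothing in the limit.

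The result is asymptotic, and our constants are far too large for simulation. The least alphabet size that allows a gap $\varepsilon$ remains open. Our recall network is built from the neurons of \cite{SKS}, but it has more layers than theirs and follows a clock. We do not know whether a two-layer network with sign feedback can approach (\ref{eq:singleton}). Finally, our learning phase uses noiseless examples, and its last steps, selecting the sparse rows and wiring the recall network, are ordinary computations. It would be of interest to carry them out by synaptic updates as well.

\appendices
\section{Expander Graphs}\label{app:expander}
The following form of the usual random construction lets us enlarge a given expander.

\begin{lemma}\label{lem:grow}
For all integers $D\ge3$, $g\ge0$ and all $\eta,\gamma_0>0$, there is a $\gamma_1>0$ such that the following holds for large $n$. Take a bipartite graph of left degree $D$, possibly with no left vertices, in which $|\mc{N}(S)|\ge(D-g)|S|$ for all left sets with $|S|\le\gamma_0n$. Let $G$ be a set of at least $\eta n$ right vertices. Add $n'\ge1$ left vertices, so that there are at most $n$ in all. Then the new vertices can each be given $D$ distinct neighbors in $G$ so that:
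\begin{enumerate}
\item no right vertex receives more than $\lceil1.1Dn'/|G|\rceil$ new edges;
\item $|\mc{N}(S)|\ge(D-g-2)|S|$ for all left sets with $|S|\le\gamma_1n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw the new edges one at a time. Choose each endpoint uniformly among the vertices of $G$ that are below the stated cap and are not yet adjacent to the current left vertex. At most $|G|/1.1$ vertices reach the cap, so at least $|G|/11-D\ge|G|/12$ are always available.

Fix a left set $S$ of size $s\le\gamma_0n$. Call a new edge from $S$ a repeat if its endpoint is already adjacent to $S$. Given the past, this has probability at most $12Ds/(\eta n)$. If $S$ violates the second claim, it has at least $2s$ repeats. The probability that some set of size $s$ does so is at most
\[
\binom ns\binom{Ds}{2s}\Big(\frac{12Ds}{\eta n}\Big)^{2s}\le\Big(\frac{c_0s}{n}\Big)^s ,
\]
where $c_0$ depends only on $D$ and $\eta$. For $\gamma_1=\min\{\gamma_0,1/(3c_0)\}$, the sum over $1\le s\le\gamma_1n$ is at most $1/2$.
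\end{proof}

\section{Bounded Integer Solutions}\label{app:inverse}
The kernel of a sparse integer matrix need not be spanned by bounded integer vectors, as the constraints $x_{j+1}=2x_j$ show. We exclude this behavior by Fourier inversion, a method used for related existence problems in \cite{KLP}. From now on, put
\[
\delta=\min\{\varepsilon/8,\ r/10^5\}.
\]

\begin{lemma}\label{lem:outer}
There are constants $0<\gamma<1$ and $K_1$, depending only on $r$ and $\delta$, such that the following holds for large $n$. Let $rn\le k_0\le n$ and $\delta n/2\le m_0\le2\delta n$, and let $I_1=\{1,\dots,\lfloor k_0/2\rfloor\}$. Then there are a matrix $H\in\{0,1,2\}^{m_0\times k_0}$ and a set $G$ of its rows such that:
\begin{enumerate}
\item each column has exactly $100$ non-zero entries, each row has at most $K_1$, and $|\mc{N}(S)|\ge96|S|$ for all sets $S$ of at most $2\gamma n$ columns;
\item for each $i\in G$, there is an integer vector $u$ supported on $I_1$ with $Hu=\ev_i$ and $\Vert u\Vert_\infty\le K_1$;
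\item the columns outside $I_1$ are $0/1$ vectors supported on $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $n_1=|I_1|$, so that $n_1\ge10^4m_0$. Apply Lemma~\ref{lem:grow} with $D=100$ and $g=0$ to connect $I_1$ to the $m_0$ rows. The average row degree $\lambda=100n_1/m_0$ is bounded by a constant, and no row degree exceeds $1.11\lambda$. Any $m_0/8$ or more rows therefore meet at least $\lambda m_0(1-\frac78\cdot1.11)>2.5\,n_1$ edges. So they have at least $n_1/40$ neighbors.

\emph{Choice of weights.} Give each edge an independent uniform weight in $\{1,2\}$, and call the resulting $m_0\times n_1$ matrix $H_1$. Write $\langle y\rangle$ for the distance from $y$ to the nearest integer. Let $\Omega$ be the set of $c\in(\mb{R}/\mb{Z})^{m_0}$ that have $\langle c_i\rangle\ge1/16$ for at least $m_0/8$ indices. We claim that the weights can be chosen so that
\begin{equation}\label{eq:sound}
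\big|\{j:\langle(c^TH_1)_j\rangle\ge1/60\}\big|\ge n_1/160\qquad\text{for all }c\in\Omega .
\end{equation}
Round $c\in\Omega$ to the nearest point $c'$ whose coordinates are multiples of $10^{-4}$. At least $m_0/8$ rows $i$ have $\langle c'_i\rangle\ge1/17$, and at least $n_1/40$ columns $j$ are adjacent to such a row. For every $y$ we have $\langle y+c_i'\rangle+\langle y+2c_i'\rangle\ge\langle c_i'\rangle$. So each of these columns satisfies $\langle(c'^TH_1)_j\rangle\ge1/34$ with probability at least $1/2$, independently of the others. By Hoeffding's inequality \cite{hoeffding}, fewer than $n_1/160$ do so with probability at most $\exp(-n_1/320)$. There are $10^{4m_0}$ possible points $c'$, and $10^{4m_0}\exp(-n_1/320)<1$, so one choice of weights works for all of them. Rounding changes each entry of $c^TH_1$ by at most $1/100$, and $1/34-1/100>1/60$. This proves (\ref{eq:sound}).

\emph{Fourier inversion.} Let $u\in\mb{Z}^{n_1}$ have independent entries distributed as $\mathrm{Binomial}(2L,\frac12)-L$, for an integer $L$ to be chosen. For $z\in\mb{Z}^{m_0}$,
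\begin{equation}\label{eq:fourier}
\Pr\{H_1u=z\}=\int\Phi(c)\cos(2\pi c\cdot z)\,dc,\qquad
\Phi(c)=\prod_j\cos^{2L}\big(\pi(c^TH_1)_j\big)\ge0 ,
\end{equation}
where the integral is over $(\mb{R}/\mb{Z})^{m_0}$. In particular, $z=0$ is a most likely value. Each entry of $H_1u$ takes at most $5\lambda L$ values, so $\int\Phi\ge(5\lambda L)^{-m_0}$. On $\Omega$, (\ref{eq:sound}) and $n_1/160\ge m_0$ give $\Phi\le\cos(\pi/60)^{2Lm_0}$. Choose the constant $L$ so that $5\lambda L\cos(\pi/60)^{2L}\le1/2$. Then the probability measure $\nu$ with density proportional to $\Phi$ has $\nu(\Omega)\le2^{-m_0}$.

Outside $\Omega$, the average of $\cos(2\pi c_i)$ over $i$ is at least $\frac78\cos\frac\pi8-\frac18>0.68$. So for large $n$, the numbers $\mb{E}_\nu\cos(2\pi c_i)$ have average greater than $1/2$. They are at most $1$, so more than half are positive. Let $G$ be the set of these $i$. By (\ref{eq:fourier}), $\Pr\{H_1u=\ev_i\}>0$ for $i\in G$, which gives a solution with $\Vert u\Vert_\infty\le L$.

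\emph{The remaining columns.} Apply Lemma~\ref{lem:grow} again, with $g=2$, to connect the other $k_0-n_1$ columns to $G$. Give these edges weight $1$. All row degrees remain bounded, and every constant used depends only on $r$ and $\delta$.
\end{proof}

\section{Choice of the Blocks}\label{app:blocks}
With $\gamma$ from Lemma~\ref{lem:outer}, fix integers
\[
b\ge\max\Big\{\frac2\delta,\ \frac{16}{\varepsilon^2\gamma}\Big\},\qquad d\ge\frac{64}{\varepsilon^2\gamma},\qquad b_1=\lceil(r+\delta)b\rceil,\qquad b_2=b-b_1 .
\]
Then $b_2\ge(1-r-2\delta)b>0$. Let $I$ consist of the first $k_0=b_1N$ coordinates and $J$ of the rest, so that $|J|\ge b_2N$.

\begin{lemma}\label{lem:blocks}
For large $n$ there are $d$ families of $N$ disjoint blocks, each block having $b_1$ elements of $I$ and $b_2$ of $J$, that satisfy R4.
\end{lemma}
\begin{proof}
Choose the families independently, filling the blocks by uniform sampling without replacement from $I$ and from $J$. Fix $\omega$ as in R4. The expected sum of $\omega$ over a block is at most
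\[
\frac1N\sum_j\omega_j\le(1-r-\varepsilon)b+\frac bN\le b_2-\frac{\varepsilon b}2 .
\]
Fix $g=\lfloor\gamma N\rfloor+1$ blocks of one family. If all are overloaded, their total exceeds its mean by more than $g\varepsilon b/2$. This total is a sum of $gb$ values in $[0,2]$, drawn in two independent samples without replacement. Its moment generating function is at most that of the same sum drawn with replacement \cite[Theorem~4]{hoeffding}. Hoeffding's bound therefore applies and gives probability at most $\exp(-\varepsilon^2gb/8)$.

So a family has more than $\gamma N$ overloaded blocks with probability at most
\[
2^N\exp(-\varepsilon^2\gamma Nb/8)\le\exp(-\varepsilon^2\gamma Nb/16).
\]
This happens for $d/2$ or more families with probability at most $2^d\exp(-2Nb)$. There are at most $3^n$ vectors $\omega$, and $3^n2^d\exp(-2(n-b))<1$ for large $n$.
\end{proof}

\section{Construction of the Constraint Matrix}\label{app:assembly}
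We now prove Lemma~\ref{lem:exist}. Put $m_0=k_0-k$. Since $(r+\delta)(n-b)\le k_0\le(r+\frac32\delta)n$, the pair $(k_0,m_0)$ lies in the range of Lemma~\ref{lem:outer} for large $n$, and $m_0\le k$. Take $H$, $G$ and $I_1$ from that lemma and the blocks from Lemma~\ref{lem:blocks}. Let $p_1,\dots,p_d$ be the first $d$ primes above $b$, and let $P$ be their product.

\subsection{The Construction}
To each row of $H$, assign five \emph{reserved} columns in $I\setminus I_1$, with no column assigned twice. Let $I_2$ be the set of unreserved columns of $I\setminus I_1$. Then $|I_2|\ge k_0/2-5m_0\ge rn/4$.

\emph{Step 1: inner rows.} For each $t$, define $A^{(t)}\in\mb{F}_{p_t}^{J\times I}$ as follows. Within a $t$-block, the entry for its $i$-th element of $J$ and its $j$-th element of $I$ is $(i+j)^{-1}$. All other entries are zero. Each block thus carries a Cauchy matrix, all of whose square submatrices are non-singular. By the Chinese remainder theorem, there is a matrix $A_0$ with entries in $\{0,\dots,P-1\}$ and $A_0\equiv A^{(t)}\pmod{p_t}$ for all $t$. Its rows have at most $db_1$ non-zero entries and its columns at most $db_2$. We start from
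\[
\begin{pmatrix}H&0\\A_0&-\Id\end{pmatrix}
\]
and modify its two left blocks, which become $B$ and $A$.

\emph{Step 2: right inverse.} For each outer row $i\notin G$, add $1$ to its entry in its first reserved column. That column of $B$ is now $\ev_i$ plus $100$ unit vectors indexed by $G$. By Lemma~\ref{lem:outer}, every $\ev_i$ is now the image of an integer vector with entries of magnitude at most $100K_1$. These vectors form $U$. They use only $I_1$ and the first reserved columns, which no later step changes.

\emph{Step 3: combinations of few rows.} Put $\Delta_0=\max\{\lceil K_1\rceil+5,\ db_1+1\}$, $\Delta_1=3\Delta_0+9$ and $\Delta=\Delta_0+\Delta_1$. Apply Lemma~\ref{lem:grow} to a new graph, with all $m$ rows as left vertices, $D=\Delta_1$, $g=0$ and target set $I_2$. This gives a constant $\theta>0$ such that every set $T$ of at most $\theta n$ rows has at least $(\Delta_1-2)|T|$ neighbors in the new graph. Add $P$ to the matrix entry at each edge of this graph. Nothing changes modulo any $p_t$.

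\emph{Step 4: combinations of many rows.} Fix an integer $L'>2^{2/\theta}$. For each outer row, add independent uniform elements of $\{1,\dots,L'\}$ to its entries in its second, third and fourth reserved columns. We claim that for some outcome,
\begin{equation}\label{eq:many}
\wt{c^TB}\ge\wt{c}\qquad\text{for all }c\in\mb{R}^{m_0}\text{ with }\wt{c}\ge\theta n/2 ,
\end{equation}
even when only these $3m_0$ columns are counted.

Suppose a vector $c$ with support $T$ violates this. Then $c^TB$ vanishes on a set $Y$ of $2|T|$ of the $3|T|$ randomized columns reserved for $T$. Restrict $B$ to the rows in $T$. Some $Y_0\subseteq Y$ with $|Y_0|\le|T|$ spans the same space as the columns in $Y$.

We bound the probability of this event for a fixed triple $(T,Y,Y_0)$. Condition on the columns in $Y_0$, and fix a vector $c'$ with support exactly $T$ that annihilates them. If there is no such vector, the event cannot occur. Otherwise the event forces $c'$ to annihilate all columns in $Y\setminus Y_0$, of which there are at least $|T|$. Each has its own independent random entry in a row where $c'$ is non-zero. So the probability is at most $(L')^{-|T|}<2^{-n}$. There are at most $2^{7m_0}\le2^n$ triples, which proves the claim. Fix a good outcome.

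\emph{Step 5: row sums.} For each outer row, reset its entry in its fifth reserved column so that the row sums to zero. This does not affect (\ref{eq:many}). Call the final matrix $W$.

\subsection{Verification}
Every row of $W$ has at most $\Delta$ non-zero entries. The number of non-zero entries in a column, and all magnitudes, are bounded in terms of $r$ and $\varepsilon$. The matrix $A$ is non-negative, $B\one=0$ and $BU=\Id$. So the three numbered properties of Lemma~\ref{lem:exist} hold for a suitable $K_0$.

\emph{Admissibility.} Modulo $p_t$, each column of $B$ differs from that of $H$ in at most one entry, and the weights $1$ and $2$ are non-zero. So column degrees lie between $99$ and $101$, and a set $S$ loses at most $|S|$ neighbors. This gives R2. It also shows that $J$ is exactly the set of columns with one non-zero entry. Inner rows contain $-1$, and outer rows have coprime entries because $BU=\Id$. This gives R1. Since $A\equiv A^{(t)}\pmod{p_t}$, the matrix on a $t$-block is a Cauchy matrix next to $-\Id$, and any $b_2$ of its columns are independent. This gives R3. Lemma~\ref{lem:blocks} gives R4.

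\emph{Separation.} Let $c\in\mb{R}^m$ have support $T$, and suppose first that $|T|\le\theta n$. In the graph of Step 3, at least $(\Delta_1-4)|T|$ columns have exactly one neighbor in $T$. The other steps put entries into at most $\Delta_0|T|$ positions of the rows in $T$. In each of those columns that is free of such positions, $c^TW$ equals $c_iP\neq0$ for some $i\in T$. Hence
\[
\wt{c^TW}\ge(\Delta_1-4-\Delta_0)|T|=(2\Delta_0+5)|T| .
\]
For $|T|\ge2$, this exceeds $\Delta=4\Delta_0+9$.

Now suppose $|T|>\theta n$, and split $T$ into its inner and outer rows, $T_{\rm in}$ and $T_{\rm out}$. The columns in $J$ give $\wt{c^TW}\ge|T_{\rm in}|$. If $|T_{\rm out}|<\theta n/2$, this is at least $|T|/2$. Otherwise (\ref{eq:many}) gives $\wt{c^TW}\ge|T_{\rm out}|-\Delta|T_{\rm in}|$, and adding $\Delta+1$ times the previous inequality yields $(\Delta+2)\wt{c^TW}\ge|T|$. In both cases $\wt{c^TW}\ge|T|/(\Delta+2)$, which exceeds $\Delta$ for large $n$.

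So $W$ is separated with $\kappa=1/(\Delta+2)$, and Lemma~\ref{lem:exist} is proved. \hfill$\blacksquare$

\end{document}
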